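# The computational cost of learning rankings from linearly many comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

From $O(n)$ random comparisons between pairs of $n$ objects, drawn from an arbitrary distribution, one can predict new comparisons almost as well as the best ranking. All known polynomial-time methods need more examples, by a polylogarithmic factor. We determine the running time that a linear sample requires. For all $\varepsilon,\delta>0$, we give a learner with excess error $\varepsilon$ that uses $O(n)$ examples and time $\exp(n^\delta)$. Conversely, under the noisy XOR (sparse LPN) conjecture, no polynomial-time learner with $O(n)$ examples achieves a fixed excess error below $1/4$, whatever the form of its predictions. Under the subexponential version of the conjecture, time $\exp(n^{o(1)})$ does not suffice either. We also construct, unconditionally, $\Omega(n\log n/\log D)$ comparisons whose outcomes are $D$-wise independent and yet have constant correlation with a ranking. Under a further assumption on sparse codes, this shows that polynomial-time learners need $\Omega(n\log n/\log\log n)$ examples. The results extend to halfspaces over 2-sparse vectors.

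## 1. Introduction

Statistical learning theory determines how many examples are needed to compete with a class of predictors, but the methods attaining this number may be too slow to run. One can often save time by searching a larger and more tractable class, at the price of more examples. Daniely et al. (2013) proved that this price can be unavoidable. If random 3CNF formulas are hard to refute, then halfspaces over 3-sparse vectors in $\{-1,0,1\}^n$ cannot be learned agnostically in polynomial time from $O(n)$ examples, although their VC dimension is $O(n)$.

Their work leaves the 2-sparse case undecided. That case contains a basic problem of preference learning: predict which of two objects wins a comparison, almost as well as the best ranking of the $n$ objects. Rankings have VC dimension $n-1$, so $O(n/\varepsilon^2)$ examples suffice for excess error $\varepsilon$. However, empirical risk minimization is the maximum acyclic subgraph problem, whose known exact algorithms take exponential time. The online algorithm of Hazan et al. (2012) gives a polynomial-time learner with $O(n\log^3 n/\varepsilon^2)$ examples, and log-determinant regularization (Christiano, 2014; Moridomi et al., 2018) saves one logarithm. To our knowledge, it has remained open whether, at fixed accuracy, a linear sample suffices in polynomial time, or even in time $2^{o(n)}$.

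**Contributions.** We answer both questions. First, under the noisy XOR conjecture, a linear sample does not suffice in polynomial time for any $\varepsilon<1/4$ (Theorem 1). The reduction combines parity equations along walks and arranges the results in a hierarchy that one ranking can follow.

Second, a linear sample does suffice in time $\exp(n^\delta)$, for every $\delta>0$ and with no assumption (Theorem 3). The main step is a rounding method for rankings whose spectral threshold does not depend on the number of objects. Under the subexponential form of the conjecture, the two theorems match: every positive $\delta$ is attainable with a linear sample, but no fixed linear sample size permits all of them.

Third, we quantify the gap. Theorem 2 gives an unconditional construction on which low-degree polynomials have no predictive power. Under an assumption of Applebaum et al. (2017), it shows that polynomial time requires $\Omega(n\log n/(\varepsilon^2\log\log n))$ examples. The lower bounds on running time are conditional, as they must be at present, since P = NP would make empirical risk minimization efficient.

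**Related works.** The online version of the problem was studied by Kleinberg et al. (2010), and Abernethy (2010) asked for an efficient algorithm for it. The online regret lower bound $\Omega(\sqrt{Tn\log n})$ uses adaptively chosen pairs and does not apply to independent examples. Guruswami et al. (2011) proved that, under the Unique Games Conjecture, it is hard to find a ranking that beats a random one. They build on the multiscale instances of Charikar et al. (2007), and our instances also use many scales. Their result, however, does not constrain learners whose output need not be a ranking. To treat such learners we follow Daniely et al. (2013) and Daniely (2016), who turn a learner into a test for random labels. We also use switching, a classical operation on tournaments (Babai and Cameron, 2000) that Rajkumar et al. (2022) applied to preference models.

Our algorithm uses two known techniques. The first finds a small dense subgraph in a graph with many large eigenvalues (Arora et al., 2010; Steurer, 2010). The second rounds a semidefinite relaxation by conditioning (Barak et al., 2011; Raghavendra and Tan, 2012). The spectral threshold in the latter deteriorates with the alphabet size, which here is $n$. On dense graphs one can instead cut the ranking into a constant number of blocks (Frieze and Kannan, 1999), but on our graphs most edges may then lie inside blocks. We avoid both obstacles by giving each object its own blocks, chosen after conditioning.

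**Organization of the paper.** Section 2 defines the problem and the assumptions, and Section 3 collects two elementary tools. Section 4 presents the lower bounds, and Section 5 the algorithm. Section 6 treats sparse halfspaces and high-probability guarantees. Section 7 concludes. The proofs are in the Appendix.

## 2. Rankings, learners, and hardness assumptions

The objects are the elements of $[n]=\{1,\dots,n\}$. A *pair* is an ordered pair of distinct objects, and a *predictor* maps pairs to $\{\pm1\}$. A ranking $\pi$ is identified with the predictor that has $\pi(i,j)=1$ exactly when $i$ precedes $j$. For a distribution $P$ on labeled pairs $(e,y)$, let
$$\operatorname{err}_P(h):=P(h(e)\ne y),\qquad \operatorname{opt}_P:=\min_\pi\operatorname{err}_P(\pi).$$
An *$\varepsilon$-learner* receives $m$ independent examples from $P$ and returns a predictor $h$ such that, for every $P$,
$$\mathbb E\operatorname{err}_P(h)\le\operatorname{opt}_P+\varepsilon. \tag{1}$$
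It may be randomized, and $h$ need not be a ranking. Its running time includes the evaluation of $h$. Bounds on its resources refer to all sufficiently large $n$.

An instance of *noisy $k$-XOR* on $N$ variables consists of independent uniform $k$-subsets of $[N]$, each with a label. In the *null* case, the labels are independent uniform signs. In the *planted* case, a uniform $z\in\{\pm1\}^N$ is drawn, and a set $S$ receives the label $\prod_{a\in S}z_a$, flipped independently with probability $\eta$. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

**Assumption 1** *For every odd $k\ge3$ and every constant $\eta\in(0,1/2)$, consider noisy $k$-XOR with $\lceil N^{k/2-1/4}\rceil$ equations.*

(a) *Every randomized polynomial-time test has advantage $o(1)$.*

(b) *For some $c=c(k,\eta)>0$, the same holds for tests running in time $\exp(N^c)$.*

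This is the usual conjecture that noisy XOR is hard polynomially below $N^{k/2}$ equations. It goes back to Feige (2002) and Alekhnovich (2003); see also Applebaum et al. (2010). It agrees with the sum-of-squares lower bounds of Grigoriev (2001) and Schoenebeck (2008), and with the subexponential algorithms of Raghavendra et al. (2017).

The next assumption is used only in Theorem 2 (b). It is a weak form of the conjecture of Applebaum et al. (2017) that noisy codewords of sparse matrices with large dual distance are pseudorandom. Signs are called *$D$-wise independent* if any $D$ or fewer of them are independent and uniform.

**Assumption 2** *There is $c\in(0,1]$ with the following property for all large $D$. Take at most $N^2$ monomials of degree four in $N$ independent uniform signs, and suppose that their values are $D$-wise independent. Flip each value independently with probability $1/4$. Then no circuit of size $2^{D^c}$ distinguishes the result from uniform signs with advantage $1/100$.*

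**Remark 1** Assumption 2 covers every sparse system and is less well tested than Assumption 1. We need it only for the systems of Section 4.2.

## 3. Preliminaries: switching and testing

For a nonempty set $E$ of pairs and $Y\in\{\pm1\}^E$, write
$$\langle h,Y\rangle:=\frac1{|E|}\sum_{e\in E}h(e)Y_e,\qquad \operatorname{val}(Y):=\max_\pi\langle\pi,Y\rangle.$$

*Switching* by $u\in\{\pm1\}^n$ multiplies the label of $(i,j)$ by $u_iu_j$. Random switching preserves half of the correlation with a ranking. To see this, let $\pi^u$ be the following random ranking: order each of the sets $\{i:u_i=1\}$ and $\{i:u_i=-1\}$ according to $\pi$, and let a fair coin decide which set comes first.

**Lemma 1** *Let the ranking $\pi$, the sign $y$ and the vector $u$ be random. If $u_iu_j$ is uniform and independent of $(\pi,y)$, then*
$$\mathbb E[\pi^u(i,j)\,u_iu_j\,y]=\tfrac12\,\mathbb E[\pi(i,j)\,y].$$

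Next, let $\beta\in(0,1]$. Let $P_{Y,\beta}$ choose $e\in E$ uniformly and give it the label $Y_e$ with probability $(1+\beta)/2$, and $-Y_e$ otherwise. A learner defines a test on $Y$: run it on $P_{Y,\beta}$, choose a fresh uniform $e\in E$, and accept if $h(e)=Y_e$. The acceptance probability is $(1+\mathbb E\langle h,Y\rangle)/2$.

**Lemma 2** *Suppose that an $\varepsilon$-learner using $m$ examples is run on $P_{Y,\beta}$.*

(a) *For every $Y$, one has $\mathbb E\langle h,Y\rangle\ge\operatorname{val}(Y)-2\varepsilon/\beta$.*

(b) *For uniformly random $Y$, one has $\mathbb E\langle h,Y\rangle\le\beta\sqrt{m/|E|}$.*

A lower bound therefore follows from a large set of pairs whose labels look uniform but have large value.

## 4. Two methods to hide a ranking in a superlinear number of comparisons

Both methods place a matching at each level of a nested sequence of partitions. A ranking can follow all the levels simultaneously, and switching conceals this fact.

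### 4.1 Use of noisy parity equations

Fix a number $d$ of levels, and put
$$t_\ell=20^\ell,\quad r=t_d,\quad k=2r+1,\quad M=\lfloor N/k\rfloor,\quad n=M^r,\quad g=\lfloor M^{1/5}\rfloor.$$
We transform an instance from Assumption 1 into a set $E$ of pairs with labels $Y$.

1. Fix $k$ disjoint groups of $M$ variables, and keep the equations that have one variable in each group. Read the first $r$ variables of such an equation as an index $i\in[n]$, the next $r$ as $j\in[n]$, and the last as a *color* $v\in[M]$. The equation becomes a colored edge between a left and a right copy of $[n]$. Before noise, its planted label has the form $u_iu'_js_v$. The left vertices are our objects.

2. For each level $\ell=1,\dots,d$, reserve $2t_\ell$ fresh batches of $\lceil8gn\ln n\rceil$ kept equations each. If there are too few equations, return $E=\emptyset$. A *level-$\ell$ walk* starts at an object and takes one edge from each of these batches, in order. It ends at an object, and its *word* is its sequence of colors.

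3. Start with a single cell containing all objects, and perform steps 4 and 5 for $\ell=1,\dots,d$.

4. In each cell, choose greedily a maximal family of disjoint pairs $(i,j)$ that admit a level-$\ell$ walk from $i$ to $j$, and fix one such walk for each pair. The walks may leave the cell. Add these pairs to $E$, and label each by the product of the labels along its walk.

5. Subdivide each cell. Its unmatched objects form one part. For every word $w$, the first entries of the pairs with word $w$ form a part, and their second entries form another.

The construction takes polynomial time, and all its choices are made without looking at the labels. The signs at the interior vertices of a walk cancel. Hence a pair $(i,j)$ with word $w$ has, before noise, the planted label
$$u_iu_js_w,\qquad s_w:=\prod_q s_{w_q}. \tag{2}$$

**Lemma 3** *The construction has the following properties.*

(a) *With probability $1-o(1)$, one has $|E|\ge dn/3$.*

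(b) *In the null case, conditionally on the index sets of the equations, $Y$ is uniform.*

(c) *In the planted case, conditionally on any index sets for which $E\neq\emptyset$, one has $\mathbb E\operatorname{val}(Y)\ge1/2-2r\eta$.*

Since $d$ is arbitrary, no linear sample size survives.

**Theorem 1** *Fix $\varepsilon\in(0,1/4)$ and $C>0$.*

(a) *Under Assumption 1 (a), no polynomial-time $\varepsilon$-learner uses at most $Cn$ examples.*

(b) *Under Assumption 1 (b), there is $\delta>0$ such that no $\varepsilon$-learner uses at most $Cn$ examples and time $\exp(n^\delta)$.*

### 4.2 Use of nested random matchings

In Section 4.1, the walks must become geometrically longer in order to return to smaller and smaller cells. Choosing the equations directly allows many more levels.

Let $K$ be even, and take the objects to be the words in $[K]^L$. A *node* of depth $q$ is the set of objects with a given prefix of length $q$. Write $i|q$ for the node of depth $q$ containing $i$. For $1\le\ell\le L$, a node of depth $\ell-1$ has a left half, whose $\ell$-th letter is at most $K/2$, and a right half. Choose a uniform perfect matching between these halves, independently for all nodes. Its pairs are directed from left to right and have *level* $\ell$.

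Assign independent uniform signs $u_i$ to the objects and, separately, $x_c$ to the nodes of positive depth. A pair of level $\ell$ receives the label
$$Y_{(i,j)}=u_i\,u_j\,x_{i|\ell}\,x_{j|\ell}. \tag{3}$$
After a few pairs are deleted, these labels satisfy no short parity relation.

**Theorem 2** *There is an absolute constant $c_1>0$ for which the following statements hold for all large $n$.*

(a) *For every integer $D$ with $\log_2n\le D\le n^{1/20}$, there is a set of at least $c_1n\log n/\log D$ pairs, with labels $Y$ of the form (3), such that $Y$ is $D$-wise independent and $\mathbb E\operatorname{val}(Y)\ge1/4$.*

(b) *Under Assumption 2, let $0<\varepsilon\le1/32$ and $n\le S\le 2^{n^{c/41}}$. Every $\varepsilon$-learner running in time $S$ needs*
$$\Omega\!\left(\frac{n\log n}{\varepsilon^2\log\log S}\right)$$
*examples.*

**Remark 2** Part (a) is unconditional. On average, some ranking predicts at least $5/8$ of these labels. Nevertheless, each label has correlation exactly zero with every polynomial of degree less than $D$ in all the other labels.

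## 5. Analysis of a subexponential-time learner

We view a sample as a loopless multigraph on the objects. The learner divides its edges into pieces and fits a separate ranking to each piece.

A *splitting* of a multigraph replaces each vertex by copies and distributes its incident edges among them; isolated vertices may be dropped. Every ranking of the original vertices induces a ranking of the copies with the same predictions on the edges. A multigraph is *$\Delta$-flat* if its maximum degree is at most $\Delta$ and its average degree is at least $\Delta/2$.

**Lemma 4** *Let $\tau\in(0,1/2)$, $\delta\in(0,1]$ and $\Delta_0\ge1$. There is $\Delta_1=\Delta_0\tau^{-O(1/\delta^2)}$ such that, for large $n$, the edges of any loopless multigraph on $n$ vertices can be partitioned in polynomial time into pieces and a remainder, with the following properties.*

(a) *The remainder has at most $\Delta_1n$ edges.*

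(b) *Each piece comes with a splitting on at most $3n$ vertices that is $\Delta$-flat for some integer $\Delta\ge\Delta_0$, and whose adjacency matrix has at most $n^\delta$ eigenvalues above $\tau\Delta$.*

On each piece, empirical risk can be minimized approximately in subexponential time.

**Lemma 5** *Let $\gamma\in(0,1/2)$, $B=\lceil2/\gamma\rceil$, $\tau=\gamma^2/B^2$ and $R\ge1$. Let $H$ be a $\Delta$-flat loopless multigraph with $\nu$ vertices and edge set $E_H$, whose adjacency matrix has at most $R$ eigenvalues above $\tau\Delta$. Suppose that some of its edges are labeled pairs. In time $\operatorname{poly}(|E_H|)\exp(O(R\tau^{-2}\ln^2\nu))$, one can find a random ranking whose expected number of mistakes on those edges exceeds the minimum by at most $3\gamma|E_H|$.*

It is essential that $\tau$ depends on $\gamma$ alone, because Lemma 4 multiplies the sample size by a power of $1/\tau$.

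Given a list of $m$ examples, the *basic procedure* is as follows.

1. Apply Lemma 4 to the pairs, ignoring their labels.
2. Mark each example as *training* or *test* by an independent fair coin.
3. Apply Lemma 5 to the splitting of each piece, using only the training labels.
4. Predict each test example by the ranking of its piece, and predict $1$ on the remainder.

To define $h(e)$ for an arbitrary pair $e$, the learner replaces a uniformly chosen example by $e$ and runs the basic procedure with that position marked as test. The label of $e$ is never needed. Doing this for all pairs produces a table $h$.

**Theorem 3** *For every $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$, there is an $\varepsilon$-learner that uses $(1/\varepsilon)^{O(1/\delta^2)}\,n$ examples and runs in time $\exp(n^\delta)$.*

## 6. Extensions

### 6.1 Extension to halfspaces over 2-sparse vectors

Consider the vectors $x\in\{-1,0,1\}^n$ with at most two nonzero entries, and the predictors that equal $1$ exactly when $w\cdot x+b>0$.

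**Theorem 4** *Theorems 1, 2 (b) and 3 also hold for agnostic learning of this class.*

Thus the separation between sample complexity and polynomial-time sample complexity, known at sparsity three, already occurs at sparsity two. It does not occur at sparsity one, where the domain has $2n+1$ points and a table suffices.

### 6.2 Extension to high-probability guarantees

The use of an expectation in (1) is immaterial. Reversing a ranking shows that $\operatorname{opt}_P\le1/2$. For $\varepsilon\le1/4$, Markov's inequality then shows that an $\varepsilon$-learner has error at most $\operatorname{opt}_P+2\varepsilon$ with probability at least $\varepsilon$. Repeating it $O(\varepsilon^{-1}\log(1/\zeta))$ times and validating on fresh examples gives excess error $3\varepsilon$ with probability $1-\zeta$.

Conversely, suppose that a learner has excess error $\varepsilon$ with probability $2/3$. A constant number of repetitions, followed by validation, gives an $\varepsilon'$-learner for any fixed $\varepsilon'>\varepsilon$. Hence Theorems 1 and 3 also hold in the usual PAC formulation.

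## 7. Conclusions

Rankings can be learned agnostically from linearly many comparisons in time $\exp(n^\delta)$, for every $\delta>0$. Under the noisy XOR conjecture this is impossible in polynomial time, and under its subexponential form it is impossible in time $\exp(n^{o(1)})$.

Two quantitative questions remain open. At a fixed small excess error, and under Assumption 2, the polynomial-time sample complexity lies between $\Omega(n\log n/\log\log n)$ and $O(n\log^2n)$. In time $\exp(n^\delta)$, it lies between $\Omega(n/\delta)$ and $2^{O(1/\delta^2)}n$. We have not closed either gap.

## Appendix: Proofs

**Proof of Lemma 1.** If $u_iu_j=1$, then $\pi^u(i,j)=\pi(i,j)$. Otherwise the coin makes $\pi^u(i,j)$ uniform, conditionally on $(\pi,u,y)$. The first case has probability $1/2$ and is independent of $(\pi,y)$. ∎

**Proof of Lemma 2.** (a) On $P_{Y,\beta}$, every predictor $h$ has error $(1-\beta\langle h,Y\rangle)/2$. Substitute this into (1).

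(b) Fix $e\in E$. Condition on the sampled pairs, on the observed labels of pairs other than $e$, and on the learner's coins. Then $h(e)$ is a function of $m_e$ independent noisy copies of the uniform sign $Y_e$, where $m_e$ is the number of occurrences of $e$. Its correlation with $Y_e$ is at most the total variation distance between the laws of these copies given $Y_e=1$ and given $Y_e=-1$. Their Hellinger affinity is $(1-\beta^2)^{m_e/2}$, so this distance is at most
$$\sqrt{1-(1-\beta^2)^{m_e}}\le\beta\sqrt{m_e}.$$
Finally, $\mathbb E\sqrt{m_e}\le\sqrt{m/|E|}$. ∎

**Proof of Lemma 3.** (a) Each equation is kept with probability bounded below by a positive constant. Thus $\Omega(nM^{1/4})$ equations are kept with probability $1-o(1)$. This suffices for the constantly many batches, each of size $O(nM^{1/5}\ln n)$. The kept triples $(i,j,v)$ are independent and uniform.

We claim that, with probability $1-o(1)$, every nonempty set $U$ on either side has more than $\min(g|U|,n/2)$ neighbors in every batch. A failure with $|U|=\sigma$ places all these neighbors in a set $U'$ of size $\lfloor\min(g\sigma,n/2)\rfloor$. For a given batch and side, there are at most $n^{2g\sigma}$ choices of $(U,U')$. An equation joins $U$ to the complement of $U'$ with probability at least $\sigma/(2n)$. The probability that no equation of the batch does so is at most $n^{-4g\sigma}$. Summing over $\sigma$, sides and batches proves the claim.

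Now take two sets of objects, each of size at least $n/g^{t_\ell}$. Expand the first through the first $t_\ell$ batches of level $\ell$, and the second backwards through the last $t_\ell$ batches. Both reach more than half of the same side. Hence a level-$\ell$ walk joins the two sets. By maximality, step 4 leaves fewer than $2\lceil n/g^{t_\ell}\rceil$ objects unmatched in each cell.

Step 5 multiplies the number of cells by at most $2M^{2t_\ell}+1\le M^{3t_\ell}$. Since $t_1+\dots+t_{\ell-1}\le t_\ell/19$, there are at most $M^{3t_\ell/19}$ cells when level $\ell$ begins. For large $M$ we have $g\ge M^{1/6}$, so the number of objects unmatched at this level is at most
$$2nM^{(3/19-1/6)t_\ell}+2M^{3r/19}=o(n).$$
Each level therefore contributes $(1/2-o(1))n$ pairs. No pair is repeated, since step 5 separates its two objects.

(b) The pairs of one level have distinct first entries, so their walks begin with distinct equations. These equations belong to a batch that is used for nothing else. Thus each $Y_e$ contains an independent uniform factor that occurs in no other label.

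(c) Build a ranking $\pi$ in which every cell, at every stage, is an interval. When a cell is subdivided, place the first entries with word $w$ before the corresponding second entries if $s_w=1$, and after them otherwise. These requirements involve disjoint pairs of parts, so they can all be met. Then $\pi(i,j)=s_w$ for every pair $(i,j)\in E$ with word $w$.

For $i\ne j$, the sign $u_iu_j$ is a nonconstant monomial in the first $r$ groups of variables. It is therefore uniform and independent of $(\pi,s_w)$. By Lemma 1, $\pi^u(i,j)$ has correlation $1/2$ with (2). The walk uses $2t_\ell\le 2r$ distinct equations, so noise multiplies this correlation by $(1-2\eta)^{2t_\ell}\ge1-4r\eta$. Averaging over $E$ proves the claim. ∎

**Proof of Theorem 1.** Put $\alpha=1/2-2\varepsilon>0$. Choose $d$ with $\sqrt{3C/d}\le\alpha/3$, which determines $r$ and $k$. Then choose $\eta>0$ with $2r\eta\le\alpha/3$.

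Given a noisy $k$-XOR instance, construct $(E,Y)$, and reject if $|E|<dn/3$. Otherwise, apply the test of Section 3 with $\beta=1$. By Lemmas 2 and 3, $\mathbb E\langle h,Y\rangle$ is at least $2\alpha/3$ in the planted case and at most $\alpha/3$ in the null case. The advantage is at least $\alpha/6-o(1)$.

Since $n\le N^r$, a polynomial-time learner gives a polynomial-time test, which proves (a). For (b), take $\delta=c(k,\eta)/(2r)$. The test then runs in time $\exp(N^{c(k,\eta)})$ for large $N$. ∎

**Proof of Theorem 2.** (a) Put $K=(16D^2)^6$ and $L=\lfloor\log n/\log K\rfloor$. For large $n$, we have $1\le L\le D$ and $L=\Omega(\log n/\log D)$. We first work on the $K^L$ objects of Section 4.2.

*Structure of dependencies.* Call a nonempty set $F$ of possible pairs a *dependency* if its pairs of each level are disjoint and every variable occurs an even number of times in its monomials (3). Let $F$ be an inclusion-minimal dependency with $t$ pairs. Let $q_0\le L-1$ be the depth of the deepest node containing all its endpoints. All its pairs have level greater than $q_0$.

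For a node $c$ of depth $q\ge1$, let $a(c)$ count the endpoints in $c$ of pairs of $F$ of level $q$. Let $b(c)$ count those of pairs of level less than $q$, with multiplicity. The variable $x_c$ shows that $a(c)$ is even. The variables $u_i$ show that the total number of endpoints in $c$ is even. A pair of level greater than $q$ has both or neither of its endpoints in $c$, so $b(c)$ is even too.

If $q>q_0$ and $c$ contains an endpoint, then $a(c)+b(c)\ge2$. Otherwise, the pairs inside $c$ would share no variable with the other pairs of $F$, and would form a smaller dependency.

Let $V_q$ be the number of nodes of depth $q$ containing an endpoint, and let $T_q$ be the number of pairs of level at most $q$. Define
$$X:=\sum_{q>q_0}(T_q-V_q)=\sum_c\left(\frac{a(c)+b(c)}2-1\right),$$
where the last sum is over the nodes of depth greater than $q_0$ that contain an endpoint. Its terms are nonnegative. We claim that
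$$X\ge t/3. \tag{4}$$

Call a node with $a(c)>0$ *heavy* if $a(c)+b(c)\ge4$, and *light* otherwise. A heavy node contributes at least $\max(1,a(c)/4)$ to $X$. A light node has $a(c)=2$ and $b(c)=0$.

For a light node $c$ of depth $q$, choose an endpoint $i\in c$ of a pair of level $q$. Since $u_i$ occurs an even number of times, $i$ belongs to another pair, of some level $q'\ne q$. As $b(c)=0$, we have $q'>q$. The node $c'=i|q'$ has $a(c')>0$ and $b(c')>0$, so it is heavy.

The map $c\mapsto c'$ is injective. Indeed, two distinct light nodes with the same image would be nested, say $c_1\supsetneq c_2$. The object chosen for $c_1$ lies in the common image, and hence in $c_2$. This gives $b(c_2)>0$, a contradiction. There are therefore at most $X$ light nodes, and
$$2t=\sum_ca(c)\le2X+4X.$$
This proves (4).

*Counting dependencies.* Let $t\le D$, and list the $2t$ endpoints of $F$, pair by pair. For each endpoint after the first, record the position of an earlier endpoint with which it has a longest common prefix, and the length of that prefix. There are at most $(2t(L+1))^{2t}$ such records. A record determines the lengths of all common prefixes, and hence $q_0$ and all $V_q$ and $T_q$. At most $K^{\sum_qV_q}$ lists have a given record, since each newly visited node requires one letter.

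Given the presence of fewer than $t$ other pairs, a pair of level $\ell$ is present with probability at most
$$\frac1{K^{L-\ell+1}/2-t}\le4K^{-(L-\ell+1)}.$$
Thus $F$ is present with probability at most $4^tK^{-\sum_qT_q}$. Here and above, $q$ ranges over $1,\dots,L$. By (4), each record contributes at most $4^tK^{q_0-X}\le4^tK^{L-1-t/3}$ to the expected number of minimal dependencies. The expected number of those with at most $D$ pairs is therefore at most
$$K^{L-1}\sum_{t\ge1}\left(\frac{16D^2(L+1)^2}{K^{1/3}}\right)^t\le K^{L-1}\sum_{t\ge1}4^{-t}<K^{L-1}.$$

Fix matchings for which this number is less than $K^{L-1}$, and delete one pair from each such dependency. At least $LK^L/2-K^{L-1}\ge LK^L/4$ pairs remain. Every product of between $1$ and $D$ of their labels is a nonconstant monomial and has mean zero. Hence the labels are $D$-wise independent.

*A correlated ranking.* Divide the children of each node into four groups, according to their half and their sign $x_c$. Arrange the groups in a uniformly random cyclic rotation of
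$$(\text{left},+),\quad(\text{right},+),\quad(\text{left},-),\quad(\text{right},-).$$
Order the children within each group in a fixed way. Doing this recursively gives a ranking $\pi$ in which every node is an interval.

Consider a pair $(i,j)$ of level $\ell$. If $x_{i|\ell}=x_{j|\ell}$, the group of $j$ immediately follows that of $i$ in the cyclic order. Otherwise, it immediately precedes it. In both cases, $\pi(i,j)=x_{i|\ell}x_{j|\ell}$ in three of the four rotations, so the correlation is $1/2$. Lemma 1 gives $\mathbb E[\pi^u(i,j)Y_{(i,j)}]=1/4$.

Finally, take $\lfloor n/K^L\rfloor$ disjoint copies with independent variables, concatenate their rankings, and put unused objects last. The copies cover at least $n/2$ objects and contain at least $nL/8$ pairs.

(b) Apply (a) with $D=\lceil(\log_2S)^{2/c}\rceil$, which lies in the permitted range for large $n$. Flip each label independently with probability $1/4$. The resulting labels have expected value $\mathbb E\operatorname{val}\ge1/8$.

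Suppose that the learner uses $m\le2^{-20}|E|/\varepsilon^2$ examples, and apply the test of Section 3 with $\beta=32\varepsilon$. By Lemma 2, the expected correlation is at least $1/16$ on these labels and at most $1/32$ on uniform labels. The advantage is at least $1/64$.

Hard-wiring $E$ and the best choice of the test's randomness gives a circuit of size $S^{O(1)}\le2^{D^c}$ with at least this advantage. The system has at least $n/2$ variables and at most $nL$ monomials, so this contradicts Assumption 2. Hence $m>2^{-20}|E|/\varepsilon^2$, which is the stated bound. ∎

**Proof of Lemma 4.** Consider first a multigraph with $\nu$ vertices, $T$ edges and average degree at least $1$. Put $\Delta=\lfloor2T/\nu\rfloor\ge T/\nu$. Replace each vertex $i$ by $\lceil\deg(i)/\Delta\rceil$ copies of degree at most $\Delta$. The number of copies is at most
$$\nu+2T/\Delta\le\min(3\nu,\,4T/\Delta),$$
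so the result is $\Delta$-flat. We call this operation *flattening*.

Put $R=n^\delta$ and $\rho=\tau^{5/\delta}$. Let $H$ be $\Delta$-flat on $\nu\le3n$ vertices, with adjacency matrix $A$. Suppose that $W=A/\Delta$ has more than $R$ eigenvalues above $\tau$. Following Arora et al. (2010) and Steurer (2010), we find a much smaller subgraph whose average degree is still a constant fraction of $\Delta$.

Let $t=\lfloor\ln R/(4\ln(1/\tau))\rfloor$. For large $n$, we have $t\ge\delta\ln n/(5\ln(1/\tau))$. Since $\operatorname{tr}W^{2t}\ge R\tau^{2t}\ge\sqrt R$, some coordinate vector $g_0$ satisfies $\|W^tg_0\|_2^2\ge\sqrt R/\nu$.

The vectors $g_s=W^sg_0$ are nonnegative, satisfy $\|g_s\|_1\le1$, and have nonincreasing Euclidean norms. As $\|g_t\|_2\ge1/n$, some $s<t$ has $\|g_{s+1}\|_2/\|g_s\|_2\ge n^{-1/t}\ge\rho$. The nonnegative vector $f=g_s/\|g_s\|_2+g_{s+1}/\|g_{s+1}\|_2$ then satisfies
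$$\|f\|_2^2\le4,\qquad\|f\|_1^2\le\frac{4\nu}{\sqrt R},\qquad\sum_{ij\in E_H}f_if_j=\frac\Delta2f^\top Wf\ge\rho\Delta.$$
The last inequality keeps only the two cross terms of $f^\top Wf$. Since $\sum_{ij\in E_H}\max(f_i,f_j)^2\le4\Delta$, the Cauchy–Schwarz inequality gives
$$\sum_{ij\in E_H}\min(f_i,f_j)^2\ge\rho^2\Delta/4.$$

Let $U_\theta=\{i:f_i^2>\theta\}$, and let $e(U_\theta)$ count the edges inside this set. Then
$$\int_0^\infty e(U_\theta)\,d\theta\ge\frac{\rho^2\Delta}4,\qquad\int_0^\infty|U_\theta|\,d\theta\le4.$$
Define $\theta_0$ by $\sqrt{\theta_0}=\rho^2/(4\|f\|_1)$. The range $\theta<\theta_0$ contributes at most
$$\frac\Delta2\sum_i\min(f_i^2,\theta_0)\le\frac\Delta2\sqrt{\theta_0}\,\|f\|_1=\frac{\rho^2\Delta}8$$
to the first integral. Hence some $\theta\ge\theta_0$ gives a nonempty set with $e(U_\theta)\ge\rho^2\Delta|U_\theta|/32$. Moreover,
$$|U_\theta|\le\frac{\|f\|_1}{\sqrt{\theta_0}}\le\frac{16\nu}{\rho^2\sqrt R}.$$
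Such a set can be found in polynomial time by trying all $g_0$, all $s$ and all level sets.

Put $\kappa=\rho^2/32$. Provided that $\kappa\Delta\ge1$, flattening the subgraph induced by $U_\theta$ gives a $\Delta'$-flat multigraph with $\Delta'\ge\kappa\Delta$. For large $n$, it has at most $\nu n^{-\delta/3}$ vertices.

Now let $J=\lceil4/\delta\rceil$ and $\Delta_1=\Delta_0\kappa^{-J}$. While more than $\Delta_1n$ edges remain, flatten the remaining multigraph, which gives $\Delta\ge\Delta_1$. Repeat the reduction above until the eigenvalue condition holds. Through $J$ reductions the degree parameter would stay at least $\Delta_0$, while the number of vertices would fall to at most $3n\cdot n^{-4/3}<1$. Thus the process stops earlier, at a splitting of a nonempty set of edges that satisfies (b). Remove those edges as one piece, and continue. ∎

**Proof of Lemma 5.** *The relaxation.* Give each vertex a position variable $p_i\in[\nu]$, and put $\lambda=\lceil2R\tau^{-2}\ln\nu\rceil$. Consider families $\mu$ of distributions, one for each set of at most $\lambda+2$ variables, that agree on intersections. For each assignment $p_U=\omega$ with $|U|\le\lambda$, require the matrix
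$$\big(\mu(p_U=\omega,\ p_i=a,\ p_j=b)\big)_{(i,a),(j,b)}$$
to be positive semidefinite. Maximize the sum of $\mu(y(p_j-p_i)>0)$ over the labeled edges $((i,j),y)$.

This semidefinite program has size $\nu^{O(\lambda)}$. Every ranking gives a feasible point whose objective is its number of correct predictions. The uniform product distribution lies in the relative interior of the feasible set. The ellipsoid method therefore finds, in the stated time, a feasible point within $\gamma|E_H|$ of the optimum.

*Conditioning.* Choose $t\in\{0,\dots,\lambda-1\}$ uniformly, and choose independent uniform vertices $i_1,\dots,i_\lambda$. Sample $p_{i_1},\dots,p_{i_t}$ from $\mu$, and condition on their values. Under the conditioned family, define the average mutual information
$$\bar I:=\nu^{-2}\sum_{i,j}I(p_i;p_j).$$
Under the original family, the chain rule gives $\sum_{t<\lambda}I(p_i;p_{i_{t+1}}\mid p_{i_1},\dots,p_{i_t})\le\ln\nu$ for every $i$. Consequently,
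$$\mathbb E\bar I\le\frac{\ln\nu}\lambda\le\frac{\tau^2}{2R}. \tag{5}$$
Conditioning preserves the objective in expectation.

The algorithm now samples the positions independently from their conditioned marginals. It adds an independent uniform number in $[0,1)$ to each, and sorts the perturbed positions $\tilde p_i$. To analyze this step, fix the conditioning.

*Quantile blocks.* Each $\tilde p_i$ has a continuous distribution. Partition the line into $B$ consecutive half-open intervals $Q_{i,1},\dots,Q_{i,B}$, each of probability $1/B$ under this distribution. Define
$$\phi_{i,a}(p_i):=\Pr(\tilde p_i\in Q_{i,a}\mid p_i),\qquad C_{ij}^{ab}:=\operatorname{Cov}\big(\phi_{i,a}(p_i),\phi_{j,b}(p_j)\big),\qquad Z_{ij}:=\sum_{a,b}(C_{ij}^{ab})^2.$$
Draw $(p_i,p_j)$ from its joint distribution and use two independent perturbations. The resulting pair of interval indices equals $(a,b)$ with probability $B^{-2}+C_{ij}^{ab}$. By the Pinsker and data processing inequalities, for all $i,j$,
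$$Z_{ij}\le\Big(\sum_{a,b}|C_{ij}^{ab}|\Big)^2\le2I(p_i;p_j). \tag{6}$$

At most $2B-1$ of the pairs $(Q_{i,a},Q_{j,b})$ intersect, since their intersections are the cells of a common refinement. For every other pair of intervals, the order of $\tilde p_i$ and $\tilde p_j$ is determined by $(a,b)$. Under the product distribution, the intersecting pairs have total probability at most $2/B$. The joint and product distributions of $(a,b)$ are at total variation distance at most $(B/2)\sqrt{Z_{ij}}$.

Apply the last bound to the set of $(a,b)$ that either intersect or give the correct order. Replacing the joint distribution by the product distribution lowers the probability of a correct prediction on the edge $ij$ by at most
$$\frac2B+\frac B2\sqrt{Z_{ij}}. \tag{7}$$
The perturbation itself loses nothing, because it only breaks ties, which the objective counts as mistakes.

*Averaging over the edges.* By the semidefinite constraint, there are vectors $v_{i,a}$ with $v_{i,a}\cdot v_{j,b}=C_{ij}^{ab}$. They satisfy $\|v_{i,a}\|^2=\operatorname{Var}\phi_{i,a}\le1/B$. The matrix $Z$ is the Gram matrix of the vectors $\sum_av_{i,a}\otimes v_{i,a}$. Hence $Z$ is positive semidefinite and $0\le Z_{ij}\le1$. By (6), $\|Z\|_F^2\le2\nu^2\bar I$.

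Let $\Pi$ project onto the eigenvectors of the adjacency matrix $A$ with eigenvalue above $\tau\Delta$. Then $A\preceq\tau\Delta\,\mathrm{Id}+\Delta\Pi$ and $\|\Pi\|_F\le\sqrt R$. Since $2|E_H|\ge\Delta\nu/2$,
$$\frac1{|E_H|}\sum_{ij\in E_H}Z_{ij}=\frac{\operatorname{tr}(AZ)}{2|E_H|}\le\frac2\nu\big(\tau\nu+\sqrt R\,\|Z\|_F\big)\le2\tau+2\sqrt{2R\bar I}.$$
By (5) and Jensen's inequality, the right side has expectation at most $4\tau$. A second use of Jensen's inequality bounds the expected average of (7) by $2/B+B\sqrt\tau\le2\gamma$. Adding the error made in solving the relaxation completes the proof. ∎

**Proof of Theorem 3.** Put $\gamma=\varepsilon/10$, and take $\tau$ from Lemma 5. Choose $\Delta_0=\gamma^{-O(1)}$ such that $8\ln(\Delta+1)/\Delta\le\gamma^2$ for all $\Delta\ge\Delta_0$. Apply Lemma 4 with $\delta/2$ in place of $\delta$, and use
$$m=\lceil\Delta_1n/\gamma\rceil\le(1/\varepsilon)^{O(1/\delta^2)}\,n$$
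examples. There are at most $n^2$ runs of the basic procedure, each with at most $m$ pieces. The total time is $\exp(O(\tau^{-2}n^{\delta/2}\ln^2n))$, which is at most $\exp(n^\delta)$ for large $n$.

Consider one run of the basic procedure on $m$ independent examples. Let $\sigma_t=1$ if example $t$ is marked test, and $\sigma_t=-1$ otherwise. Fix the examples, and hence the pieces, and let $H$ be the $\Delta$-flat splitting of one piece, with $\nu$ vertices. For a ranking $\pi$ of these vertices, let $\ell_t(\pi)\in\{0,1\}$ indicate a mistake on example $t$.

The vector $(\ell_t(\pi))_{t\in E_H}$ is determined by the acyclic orientation that $\pi$ induces on $H$. Such an orientation is determined by its outdegrees: two distinct orientations with equal outdegrees differ on an Eulerian subgraph, which contains a directed cycle. So there are at most $(\Delta+1)^\nu$ mistake vectors, as observed by Manber and Tompa (1984). The maximal inequality for finitely many Rademacher sums, together with $\nu\le4|E_H|/\Delta$, gives
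$$\mathbb E_\sigma\max_\pi\sum_{t\in E_H}\sigma_t\ell_t(\pi)\le\sqrt{2|E_H|\,\nu\ln(\Delta+1)}\le\gamma|E_H|.$$
Thus, in expectation, the ranking fitted to $H$ makes at most $\gamma|E_H|$ more test mistakes than training mistakes.

Let $\pi^*$ be optimal for $P$. By Lemma 5, the expected number of training mistakes on $H$ exceeds that of $\pi^*$ by at most $3\gamma|E_H|$. Over the whole sample, $\pi^*$ makes $m\operatorname{opt}_P/2$ training mistakes in expectation. The remainder contains at most $\gamma m$ examples. Therefore
$$\mathbb E[\text{number of test mistakes}]\le m\operatorname{opt}_P/2+5\gamma m.$$

Replacing one example by a fresh example from $P$ does not change the distribution of the sample. Each position is marked test with probability $1/2$, independently of the sample. It follows that
$$\mathbb E\operatorname{err}_P(h)=\frac1m\sum_{t=1}^m\Pr(\text{mistake at }t\mid\sigma_t=1)=\frac2m\,\mathbb E[\text{number of test mistakes}]\le\operatorname{opt}_P+10\gamma.$$
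Since $10\gamma=\varepsilon$, this is (1). ∎

**Proof of Theorem 4.** Let $\mathbf e_i$ be the coordinate vectors. Map the pair $(i,j)$ to $\mathbf e_j-\mathbf e_i$. Each ranking becomes a halfspace, with $w_i$ the position of $i$ and $b=0$. A learner for these halfspaces is therefore a learner for rankings, and the lower bounds transfer.

For the upper bound, fix a decomposition $x=p+q$ of every input, with $p,q\in\mathcal B:=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Take two copies of $\mathcal B$ as objects, and map $x$ to the pair formed by the first copy of $p$ and the second copy of $q$. Given $(w,b)$, place the first copy of each $p$ at $-w\cdot p$, and the second copy of each $q$ at $w\cdot q+b$. In a tie, put second copies first. The resulting ranking predicts $1$ exactly when $w\cdot x+b>0$. Theorem 3, applied to these $4n+2$ objects with $\delta/2$ in place of $\delta$, gives the required learner. ∎
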